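\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Hop}{\mathbb H}
\newcommand{\Gop}{\mathbb G}
\newcommand{\Mop}{\mathbb M}
\newcommand{\Cube}{\mathscr Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\proj}{\mathsf P}
\newcommand{\sT}{\mathsf T}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\CK}{\mathsf{CK}}
\newcommand{\NO}{\mathsf{NO}}
\newcommand{\id}{\mathbf I}
\newcommand{\ba}{\bm a}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
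\newcommand{\bz}{\bm z}
\newcommand{\bK}{\bm K}
\newcommand{\bW}{\bm W}
\newcommand{\bDelta}{\bm\Delta}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of the high-dimensional asymptotics\\ for kernels with convolution and pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Misiakiewicz and Mei showed that ridge regression with a one-layer convolutional kernel on the hypercube behaves, in high dimension, like population ridge regression with a larger penalty. Their proof invokes a general theorem that rests on operator-norm concentration of the high-degree kernel matrix. We give a short direct proof that avoids this step. After subtracting an explicit sum of independent functions from the estimator, we are left with one linear identity, a few second moments and one Rademacher average. The same argument covers global pooling without the differentiability assumption of the original paper. It also covers overlapping local pooling, which that paper left open.
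\end{abstract}

\tableofcontents

\section{Introduction}

Convolutional kernels borrow two features from convolutional networks: they compare images patch by patch, and they may average over nearby positions. Misiakiewicz and Mei \cite{MM} determined how many samples each feature saves in the following model.

An image is a uniformly random point $\bx$ of $\Cube^d=\{-1,+1\}^d$. Its patches of size $q\le d/2$ are $\bx_{(k)}=(x_k,\dots,x_{k+q-1})$, with indices modulo $d$. Given a positive semidefinite inner-product kernel $h$ on $\Cube^q$ and a pooling width $\omega\in[d]$, set
\begin{align}
H^{\CK}(\bx,\bx')&=\frac1d\sum_{k\in[d]}h\big(\langle\bx_{(k)},\bx'_{(k)}\rangle/q\big),\tag{CK}\\
H^{\CK}_\omega(\bx,\bx')&=\frac1{d\omega}\sum_{k\in[d]}\sum_{t,t'\in[\omega]}h\big(\langle\bx_{(k+t)},\bx'_{(k+t')}\rangle/q\big).\tag{CK-AP}
\end{align}
The case $\omega=d$ is called global pooling.

We observe $n$ independent images $\bx_i$ and labels $y_i=f(\bx_i)+\varepsilon_i$. The errors are i.i.d., independent of the images, and have mean zero and variance $\sigma_\varepsilon^2$. Kernel ridge regression (KRR) with kernel $H$ and penalty $\lambda\ge0$ returns
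\begin{equation}\tag{KRR}
\hat f_\lambda=\sum_{i\in[n]}a_iH(\cdot,\bx_i),\qquad \ba=(\bK+\lambda\id)^{-1}\by,\qquad \bK=\big(H(\bx_i,\bx_j)\big)_{i,j\in[n]}.
\end{equation}
(The inverse will exist with probability tending to one, even for $\lambda=0$.) Let $\Hop$ be the integral operator of $H$ on $L^2(\Cube^d)$. Population ridge regression with penalty $\gamma/n$ returns
\begin{equation}\label{eq:eff}
f^{\eff}_\gamma=n\Hop(\gamma+n\Hop)^{-1}f .
\end{equation}

The main theorem of \cite{MM} (Theorem 7 there, stated informally as Theorem 2) concerns $H^{\CK}$ with $dq^{s-1+\delta}\le n\le dq^{s-\delta}$. It says that $\hat f_\lambda$ is close in $L^2$ to $f_\gamma^{\eff}$, where $\gamma-\lambda$ is the trace of the part of $h$ of degree greater than $s$. Its companion for global pooling (Theorem 8 there) needs $d$ times fewer samples. Both are obtained by checking the hypotheses of \cite[Theorem 4]{MMM}, where most of the work is done. Our purpose is to prove them from scratch by a simpler route.

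\subsection{Summary of main results}

We split the kernel into three ranges of degrees.
\begin{description}
\item[Low degrees.] The degrees up to $s$ span a space of dimension $o(n)$. We need only a lower bound of order $n$ on a regularized empirical covariance, and a Rademacher average provides it.

\item[Very high degrees.] Beyond a large constant degree, the kernel matrix is close to a multiple of the identity in Frobenius norm. This part acts as an explicit ridge.

\item[Intermediate degrees.] Here the Frobenius bound fails, and the usual proof establishes $\bK_1\approx\tau_1\id$ in operator norm for the corresponding kernel matrix $\bK_1$. We show that it is enough to know the action of $\bK_1$ on \emph{one} vector, the residual of the population solution. The $i$-th entry of that vector depends on the $i$-th sample alone, so a variance computation suffices. The reduction is the identity \eqref{eq:identity}.
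\end{description}

This yields a general criterion, Proposition \ref{prop:general}. The main theorem of \cite{MM} follows from it in a few lines and under weaker hypotheses (Theorem \ref{thm:CK}). With one additional counting lemma we obtain every pooling width (Theorem \ref{thm:pool}). The only external tools are the two textbook inequalities in Section \ref{sec:background}. Section \ref{sec:main} contains the statements, and Appendices \ref{app:general} and \ref{app:conv} contain complete proofs.

\subsection{Related work}

The description of KRR at polynomial sample sizes originates in \cite{GMMM}, where the kernel matrix on the sphere is controlled by the moment method. The general theorem of \cite{MMM} uses decoupling and matrix concentration instead. The three spectral ranges above, and the use of hypercontractivity on the first two, come from that paper. Kaushik, Romberg and Muthukumar \cite{KRM} shorten the operator-norm step by combining decoupling with the noncommutative Khintchine inequality. The analysis of the estimator then remains a separate task. Misiakiewicz and Saeed \cite{MS} obtain finer, multiplicative estimates of the test error, with operator-norm concentration among their hypotheses.

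Upper bounds on the risk, up to constant factors, are proved in \cite{McRae,BS,GLS}. The linear-algebraic treatment of McRae et al.\ \cite{McRae} is the closest to ours in spirit, but it requires two-sided spectral bounds on the residual kernel matrix. The Frobenius estimate in our Step 1 appears there. Barzilai and Shamir \cite{BS} also use a far tail of the kernel to bound the smallest eigenvalue.

Comparing ridge regression with its population version through the normal equations is classical; see, for example, \cite{HKZ}. The picture of an interpolant as a simple function plus a spiky one is developed in \cite{BMR}. Our Step 4 is an instance of the small-ball method of Koltchinskii and Mendelson \cite{KM}. The diagonalization in Lemma \ref{lem:spectrum} is due to \cite{MM}, and Lemma \ref{lem:diag} is a variant of the symmetric-difference count in \cite[Lemma 2]{MM}; we prove both. What we have not seen elsewhere is the explicit choice of the spiky function in \eqref{eq:wu}, and its use to remove the operator-norm step.

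\section{Main results}\label{sec:main}

Limits are taken as $q\to\infty$. The quantities $d,n,\omega,h,f,\lambda,\sigma_\varepsilon$ may depend on $q$, while $s,D,\eta$ are fixed. We write $A\ll B$ for $A=o(B)$. An unadorned $\|\cdot\|$ is the $L^2(\Cube^d)$ norm of a function or the Euclidean norm of a vector.

\subsection{Functions on the hypercube and two standard inequalities}\label{sec:background}

The monomials $Y_S(\bx)=\prod_{i\in S}x_i$ form an orthonormal basis of $L^2$. The patch kernel has an expansion
\begin{equation}\label{eq:h}
h(\langle\bm u,\bm v\rangle/q)=\sum_{\ell=0}^q\xi_\ell\sum_{|S|=\ell}Y_S(\bm u)Y_S(\bm v),\qquad \xi_\ell\ge0,\quad \bm u,\bm v\in\Cube^q .
\end{equation}
Put $\mu_\ell=\binom q\ell\xi_\ell$ and $h_{>s}(1)=\sum_{\ell>s}\mu_\ell$. Since $\sum_\ell\mu_\ell=h(1)$, we have $\xi_\ell\le h(1)/\binom q\ell$.

\paragraph{Hypercontractivity.} A polynomial $Q$ of degree at most $k$ on $\Cube^d$ satisfies $\|Q\|_{L^\beta}\le(\beta-1)^{k/2}\|Q\|_{L^2}$ for $\beta\ge2$ \cite[Theorem 9.21]{OD}. Together with H\"older's inequality $\|Q\|_{L^2}^3\le\|Q\|_{L^1}\|Q\|_{L^4}^2$, this gives
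\begin{equation}\label{eq:hyper}
\|Q\|_{L^\beta}\le C_{k,\beta}\|Q\|_{L^1},\qquad 1\le\beta<\infty .
\end{equation}

\paragraph{Symmetrization and contraction.} Let $\cF$ be a bounded set of functions on $\Cube^d$, and let $\zeta_i$ be uniform signs, independent of each other and of the sample. Then \cite[Lemmas 26.2 and 26.9]{SB}
\begin{equation}\label{eq:rad}
\E\sup_{F\in\cF}\Big(\|F\|_{L^1}-\frac1n\sum_{i}|F(\bx_i)|\Big)\le\frac2n\,\E\sup_{F\in\cF}\sum_i\zeta_iF(\bx_i).
\end{equation}

\subsection{One-layer convolutional kernel}

\begin{assumption}[At an integer level $s\ge0$]\label{ass}
We have $h(1)=O(1)$, and there is a fixed integer $D\ge s$ such that
\[
h_{>D}(1)=\Omega(1),\qquad \max_{\ell>D}\xi_\ell=O(d^{-1}q^{-2s-1}).
\]
\end{assumption}

\begin{theorem}[Test error without pooling]\label{thm:CK}
Suppose that Assumption \ref{ass} holds and $dq^{s-1}\ll n\ll dq^s$. For any $f\in L^2(\Cube^d)$ and any $\lambda\ge0$, KRR with kernel $H^{\CK}$ satisfies
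\[
\|\hat f_\lambda-f^{\eff}_\gamma\|^2=o_\P(1)\cdot\big(\|f\|_{L^2}^2+\sigma_\varepsilon^2\big),\qquad \gamma=\lambda+h_{>s}(1).
\]
\end{theorem}

\begin{remark}\label{rmk:compare}
Theorem \ref{thm:CK} contains \cite[Theorem 7]{MM}. That result is stated for local targets, Gaussian noise and $dq^{s-1+\delta}\le n\le dq^{s-\delta}$, with the larger norm $\|f\|_{L^{2+\eta}}$ on the right. Its hypotheses include $q\ge d^\delta$, $h(1)=O(1)$ and, for a fixed $s'\ge1/\delta+2s+3$,
\[
\mu_{s'}=\Omega(1),\qquad \mu_{q-k}=O(q^{k-s'-1})\quad(0\le k\le s').
\]
These imply Assumption \ref{ass} with $D=s'-1$. First, $h_{>D}(1)\ge\mu_{s'}$. Next, $\xi_\ell\le h(1)/\binom q{s'}$ for $s'\le\ell\le q-s'$, and $\xi_{q-k}=\mu_{q-k}/\binom qk=O(q^{-s'-1})$ for $k\le s'$. Hence $\max_{\ell>D}\xi_\ell=O(q^{-s'})$, and $q^{s'}\ge dq^{2s+3}$.
\end{remark}

To interpret the theorem, take $s\ge1$, $\lambda=O(1)$, $\xi_\ell\asymp q^{-\ell}$ for $\ell\le s$, and $n=dq^{s-1+\alpha}$ with $0<\alpha<1$. A monomial of degree $\ell$ that lies in exactly $r$ patches has eigenvalue $\xi_\ell r/d$ (Lemma \ref{lem:spectrum}). By \eqref{eq:eff}, local monomials of degree below $s$ are learned, and those of degree above $s$ are not. In degree $s$ the transition occurs at $r\asymp q^{1-\alpha}$.

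\subsection{Local and global average pooling}

As a substitute for $H^{\CK}_\omega$ with $1<\omega<d$, the paper \cite{MM} studies non-overlapping pooling. Here $\omega\ge2q$ divides $d$, the image is cut into blocks of length $\omega$, and patches wrap around inside their own block. The kernel is
\[
H^{\NO}_\omega(\bx,\bx')=\frac1d\sum_{k,k'\text{ in the same block}}h\big(\langle\bx_{(k)},\bx'_{(k')}\rangle/q\big).
\]
We treat both kernels together.

\begin{theorem}[Test error with pooling]\label{thm:pool}
Let $p=d/\omega$. Suppose that Assumption \ref{ass} holds, that $pq^{s-1}\ll n\ll pq^s$, and that $n\to\infty$ (which is automatic if $s\ge1$). For any $f\in L^2(\Cube^d)$, $\lambda\ge0$ and $\eta>0$, KRR with kernel $H^{\CK}_\omega$ or $H^{\NO}_\omega$ satisfies
\begin{equation}\label{eq:conclusion}
\|\hat f_\lambda-f^{\eff}_\gamma\|^2=o_\P(1)\cdot\big(\|f\|_{L^{2+\eta}}^2+\sigma_\varepsilon^2\big)
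\end{equation}
with $\gamma=\lambda+h_{>s}(1)$.
\end{theorem}

By Remark \ref{rmk:compare}, the case $\omega=d$ gives \cite[Theorem 8]{MM} without its differentiability assumption. The case of $H^{\NO}_\omega$ gives \cite[Corollary 1]{MM}, where the kernel and both penalties are multiplied by $d/\omega$. The case of $H^{\CK}_\omega$ with $1<\omega<d$ confirms the expectation in \cite{MM} that the substitute kernel is unnecessary.

\subsection{A general criterion}

Both theorems are instances of the following statement.

\begin{proposition}\label{prop:general}
Let $H=H_0+H_1+H_2$ be a sum of positive semidefinite kernels on $\Cube^d$ whose operators $\Hop_0,\Hop_1,\Hop_2$ have mutually orthogonal ranges $V_0,V_1,V_2$. Suppose that $V=V_0\oplus V_1$ consists of polynomials of degree at most $D$. Let $0\le\tau_1=O(1)$ and $0<\tau_2=\Omega(1)$, and assume that
\begin{itemize}
\item[(a)] $\dim V_0=o(n)$;
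\item[(b)] $n\Tr(\Hop_1^2)\to0$ and $\E|H_1(\bx,\bx)-\tau_1|\to0$;
\item[(c)] $n^2\Tr(\Hop_2^2)\to0$ and $n\,\E(H_2(\bx,\bx)-\tau_2)^2\to0$.
\end{itemize}
Then \eqref{eq:conclusion} holds with $\gamma=\lambda+\tau_1+\tau_2$, for any $f$, $\lambda\ge0$ and $\eta>0$. If $\Hop_0$ and $\Hop_1$ are diagonal in the basis $(Y_S)$, it also holds with $\eta=0$.
\end{proposition}

\section{Discussion and future work}

The self-induced penalty $h_{>s}(1)$ has two sources in our proof. The very high degrees contribute a true ridge, which makes the regression stable. Given that stability, the contribution of the intermediate degrees can be identified on a single vector. We have not treated downsampling or the fixed-dimension bounds of \cite{MM}. The method also stops short of the critical scalings $n\asymp pq^s$, where the second moments below no longer vanish. It would be interesting to find an equally short argument there.

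\appendix

\section{KRR in high dimension: proof of Proposition \ref{prop:general}}\label{app:general}

Dividing $H,\lambda,\tau_1,\tau_2$ by $\gamma=\Omega(1)$ changes neither estimator and preserves (a)--(c). Both estimators also scale linearly with $(f,\varepsilon)$. We may therefore assume
\[
\gamma=1,\qquad \rho:=\lambda+\tau_2=1-\tau_1=\Omega(1),\qquad \|f\|_{L^{2+\eta}}^2+\sigma_\varepsilon^2=1 .
\]
Let $\bK_j$ be the kernel matrix of $H_j$. Let $\proj_j$ and $\proj_V$ be the orthogonal projections onto $V_j$ and $V$.

\medskip\noindent
{\bf Step 1. Removing the very high degrees.}

Set $\bDelta=\bK_2-\tau_2\id$. By (c),
\[
\E\|\bDelta\|_F^2=n(n-1)\Tr(\Hop_2^2)+n\,\E(H_2(\bx,\bx)-\tau_2)^2\to0 .
\]
Thus $\bK+\lambda\id=\bK_0+\bK_1+\rho\id+\bDelta\succeq(\rho/2)\id$ with probability tending to one. Since $\E\|\by\|^2\le n$, it follows that
\begin{equation}\label{eq:a}
\|\ba\|=O_\P(\sqrt n),\qquad \|\bDelta\ba\|=o_\P(\sqrt n).
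\end{equation}
Condition (c) also gives $n\|\Hop_2\|_\op\to0$. Hence $\|\proj_2f_1^{\eff}\|\le n\|\Hop_2\|_\op\to0$ and
\[
\|\proj_2\hat f_\lambda\|^2\le\|\Hop_2\|_\op\,\ba^\sT\bK_2\ba\le\|\Hop_2\|_\op\,\ba^\sT\by=o_\P(1).
\]
Both estimators lie in $V\oplus V_2$, so it remains to compare $\hat g=\proj_V\hat f_\lambda$ with $g=\proj_Vf_1^{\eff}$.

\medskip\noindent
{\bf Step 2. An identity for the error.}

Let $\Gop$ be the restriction of $\Hop_0+\Hop_1$ to $V$, where it is invertible. Let $\phi_{\bx}\in V$ represent evaluation at $\bx$, that is, $\langle F,\phi_{\bx}\rangle=F(\bx)$ for $F\in V$. Then $\Hop_j\phi_{\bx}=H_j(\cdot,\bx)$ for $j=0,1$, and $\E[F(\bx)\phi_{\bx}]=\proj_VF$ for every $F\in L^2$. Define $\Psi:V\to\R^n$ and $\Mop:V\to V$ by
\[
\Psi F=(F(\bx_i))_{i\in[n]},\qquad \Mop=\Psi^*\Psi+\rho\,\Gop^{-1}.
\]
The adjoint is $\Psi^*\bm b=\sum_ib_i\phi_{\bx_i}$. In this notation the two estimators satisfy
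\begin{equation}\label{eq:normal}
\Gop^{-1}\hat g=\Psi^*\ba,\qquad \Psi\hat g+\rho\ba=\by-\bDelta\ba,\qquad \Gop^{-1}g=n\proj_V(f-g).
\end{equation}

Let $z_i=y_i-g(\bx_i)$. As $g$ is deterministic, the pairs $(\bx_i,z_i)$ are i.i.d. Put
\begin{equation}\label{eq:wu}
w=\Psi^*\bz-\Gop^{-1}g=\sum_{i\in[n]}\big(z_i\phi_{\bx_i}-\E[z_i\phi_{\bx_i}]\big),\qquad u=\Hop_1w .
\end{equation}
We will see that $u$ is small in $L^2$, yet close to $\tau_1z_i$ at the sample point $\bx_i$. From \eqref{eq:normal}, \eqref{eq:wu} and $\rho=1-\tau_1$,
\[
\Mop\hat g=\Psi^*(\by-\bDelta\ba),\qquad
\Mop g=\Psi^*(\by-\tau_1\bz)-\rho w,\qquad
\Mop u=\Psi^*\Psi u+\rho\proj_1w .
\]
Subtracting the last two equations from the first gives
\begin{equation}\label{eq:identity}
\boxed{\ \Mop(\hat g-g-u)=\rho\,\proj_0w-\Psi^*\big(\Psi u-\tau_1\bz+\bDelta\ba\big).\ }
\end{equation}
Since $\Psi^*\Psi\preceq\Mop$, we have $\|\Mop^{-1}\Psi^*\|_\op^2\le\|\Mop^{-1}\|_\op$. Therefore
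\begin{equation}\label{eq:bound}
\|\hat g-g\|\le\|u\|+\|\Mop^{-1}\|_\op\|\proj_0w\|+\|\Mop^{-1}\|_\op^{1/2}\big(\|\Psi u-\tau_1\bz\|+\|\bDelta\ba\|\big).
\end{equation}

\medskip\noindent
{\bf Step 3. Three second moments.}

We claim that
\begin{equation}\label{eq:moments}
\E\|\proj_0w\|^2=o(n^2),\qquad \E\|u\|^2=o(1),\qquad \E\|\Psi u-\tau_1\bz\|^2=o(n).
\end{equation}
Consider the following nonnegative polynomials of degree at most $4D$:
\[
Q_1(\bx)=\|\proj_0\phi_{\bx}\|^2,\qquad Q_2(\bx)=\|\Hop_1\phi_{\bx}\|^2,\qquad Q_3(\bx)=(H_1(\bx,\bx)-\tau_1)^2 .
\]
Their means are $\dim V_0$, $\Tr(\Hop_1^2)$ and $o(1)$, the last by (b) and \eqref{eq:hyper}. We have $\|g\|\le\|f\|\le1$ and $\deg g\le D$, so $\|f-g\|_{L^{2+\eta}}=O(1)$ by \eqref{eq:hyper}. H\"older's inequality and \eqref{eq:hyper} now give
\[
\E[z_1^2Q_j(\bx_1)]\le\|f-g\|_{L^{2+\eta}}^2\|Q_j\|_{L^{1+2/\eta}}+\sigma_\varepsilon^2\,\E Q_j\le C\,\E Q_j .
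\]
If $\Hop_0$ and $\Hop_1$ are diagonal in the basis $(Y_S)$, each $Q_j$ is constant because $Y_S^2=1$. The bound then holds with $\eta=0$ as well. This is the only use of $\eta$.

The summands of $w$ are independent and centered, so
\[
\E\|\proj_0w\|^2\le n\,\E[z_1^2Q_1(\bx_1)]\le Cn\dim V_0,\qquad
\E\|u\|^2\le n\,\E[z_1^2Q_2(\bx_1)]\le Cn\Tr(\Hop_1^2).
\]
By (a) and (b), this proves the first two claims. For the third, let $u'$ be the sum defining $u$ with the term $i=1$ omitted. Then
\[
u(\bx_1)-\tau_1z_1=u'(\bx_1)+z_1\big(H_1(\bx_1,\bx_1)-\tau_1\big)-\big(\Hop_1(f-g)\big)(\bx_1).
\]
Since $u'$ is independent of $\bx_1$, the first term has second moment $\E\|u'\|^2\le\E\|u\|^2$. The other two have second moments at most $C\,\E Q_3$ and $C\|\Hop_1\|_\op^2$. All three tend to zero. The same holds at every sample point, which proves \eqref{eq:moments}.

\medskip\noindent
{\bf Step 4. A lower bound on $\Mop$.}

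Fix $t>0$. Let $Z\ge0$ be the supremum on the left of \eqref{eq:rad} for the class
\[
\cF=\{F\in V:\ \|F\|\le1,\ \langle F,\Gop^{-1}F\rangle\le tn\}.
\]
With $v=\sum_i\zeta_i\phi_{\bx_i}$, every $F\in\cF$ satisfies
\[
\sum_i\zeta_iF(\bx_i)=\langle F,\proj_0v\rangle+\langle\Gop^{-1/2}F,\Hop_1^{1/2}v\rangle\le\|\proj_0v\|+\sqrt{tn}\,\|\Hop_1^{1/2}v\| .
\]
Here $\E\|\proj_0v\|^2=n\dim V_0$ and $\E\|\Hop_1^{1/2}v\|^2=n\Tr(\Hop_1)=n(\tau_1+o(1))$. As $\tau_1\le1$, inequality \eqref{eq:rad} gives $\E Z\le2\sqrt t+o(1)$.

By \eqref{eq:hyper}, there is $c=c(D)>0$ such that $\|F\|_{L^1}\ge2c$ for every unit vector $F\in V$. Suppose that $Z\le c$. A unit vector in $\cF$ then has $\|\Psi F\|/\sqrt n\ge n^{-1}\sum_i|F(\bx_i)|\ge c$. A unit vector outside $\cF$ has $\langle F,\Gop^{-1}F\rangle>tn$. By Markov's inequality,
\[
\P\big(\Mop\succeq n\min(c^2,\rho t)\,\id\big)\ge1-2\sqrt t/c-o(1).
\]
Since $t$ is arbitrary, $\|\Mop^{-1}\|_\op=O_\P(1/n)$. Inserting this, \eqref{eq:a} and \eqref{eq:moments} into \eqref{eq:bound} yields $\|\hat g-g\|=o_\P(1)$. \qed

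\section{Generalization error of the convolutional kernels}\label{app:conv}

\subsection{Diagonalization}

In all our models the pixels form disjoint cycles of length at least $2q$: the blocks for $H^{\NO}_\omega$, and a single cycle otherwise. Write $k+i$ for the pixel $i$ steps after $k$ on its cycle, and index the coordinates of a patch by $\{0,\dots,q-1\}$. Each kernel has the form
\[
H(\bx,\bx')=\sum_{k,k'\in[d]}W_{kk'}\,h\big(\langle\bx_{(k)},\bx'_{(k')}\rangle/q\big),
\]
where $\bW\succeq0$, $\Tr(\bW)=1$ and $W_{k+1,k'+1}=W_{kk'}$. For $H^{\CK}$ we have $\bW=\id/d$. By \eqref{eq:h}, $H=\sum_\ell H^{(\ell)}$ with
\begin{equation}\label{eq:degree}
H^{(\ell)}(\bx,\bx')=\xi_\ell\sum_{\substack{S\subseteq\{0,\dots,q-1\}\\|S|=\ell}}\ \sum_{k,k'}W_{kk'}Y_{k+S}(\bx)Y_{k'+S}(\bx').
\end{equation}
The kernel $H^{(0)}$ is constant, and different degrees have orthogonal ranges.

For $\ell\ge1$, let $\cC_\ell$ consist of the sets $S$ in \eqref{eq:degree} that contain $0$, so that $|\cC_\ell|\le q^{\ell-1}$. Put $r(S)=q-\max S$. Let $\nu_1\ge\dots\ge\nu_d$ be the eigenvalues of $\bW$.

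\begin{lemma}\label{lem:spectrum}
For $\ell\ge1$, the sets $k+S$ with $k\in[d]$ and $S\in\cC_\ell$ are distinct. Apart from zeros, the eigenvalues of $\Hop^{(\ell)}$ are $\xi_\ell r(S)\nu_j$ for $S\in\cC_\ell$ and $j\in[d]$. Moreover $\sum_{S\in\cC_\ell}r(S)=\binom q\ell$, and every $I\subseteq[q]$ satisfies
\begin{equation}\label{eq:HS}
\sum_{\ell\in I}\Tr\big((\Hop^{(\ell)})^2\big)\le h(1)\,q\,\nu_1\max_{\ell\in I}\xi_\ell .
\end{equation}
\end{lemma}

\begin{proof}
Cycles have length at least $2q$, so $k$ is the only element of $k+S$ whose $q$ predecessors all lie outside $k+S$. Thus $k+S$ determines $k$ and $S$.

Each set in \eqref{eq:degree} is uniquely of the form $i+S$ with $S\in\cC_\ell$ and $0\le i<r(S)$. This gives the formula for $\sum r(S)$. By shift invariance of $\bW$, the operator $\Hop^{(\ell)}$ is block diagonal in the orthonormal family $(Y_{k+S})$, with one block $\xi_\ell r(S)\bW$ for each $S\in\cC_\ell$. Its trace is therefore $\mu_\ell$ and its norm is at most $\xi_\ell q\nu_1$, which proves \eqref{eq:HS}.
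\end{proof}

\subsection{Proof of Theorem \ref{thm:CK}}

Let $H_0,H_1,H_2$ be the sums of $H^{(\ell)}$ over $\ell\le s$, over $s<\ell\le D$ and over $\ell>D$. As $\bW=\id/d$, their operators are diagonal in the basis $(Y_S)$, and for every $\bx$,
\begin{equation}\label{eq:tau}
H_1(\bx,\bx)=\tau_1:=\sum_{s<\ell\le D}\mu_\ell=O(1),\qquad H_2(\bx,\bx)=\tau_2:=h_{>D}(1)=\Omega(1).
\end{equation}
For $s<\ell\le D$ we have $\xi_\ell=O(q^{-s-1})$. Lemma \ref{lem:spectrum} and Assumption \ref{ass} therefore give
\[
\dim V_0\le1+sdq^{s-1},\qquad \Tr(\Hop_1^2)=O\big((dq^s)^{-1}\big),\qquad \Tr(\Hop_2^2)=O\big((dq^s)^{-2}\big).
\]
Since $1\le dq^{s-1}\ll n\ll dq^s$, conditions (a)--(c) hold. Proposition \ref{prop:general} applies with $\eta=0$. \qed

\subsection{Proof of Theorem \ref{thm:pool}}

Pooling has two new effects. Some eigenvalues of low degree become small, and the diagonal of the kernel is no longer constant.

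\medskip\noindent
{\bf Step 1. Eigenvalues of the pooling matrix.}

For both kernels,
\begin{equation}\label{eq:nu}
\nu_j\le\min(1/p,\ 3p/j^2).
\end{equation}
For $H^{\NO}_\omega$, the matrix $\bW$ has $p$ eigenvalues equal to $1/p$ and the others vanish. For $H^{\CK}_\omega$, the matrix $\bW=(d\omega)^{-1}\sum_k\bm1_{k+[\omega]}\bm1_{k+[\omega]}^\sT$ is circulant. Its eigenvalue at frequency $m\in(-d/2,d/2]$ is
\[
\frac1{d\omega}\Big|\sum_{t\in[\omega]}e^{2\pi\mathrm imt/d}\Big|^2\le\frac1{d\omega}\min\Big(\omega,\frac d{2|m|}\Big)^2=\min\Big(\frac1p,\frac p{4m^2}\Big).
\]
In the order $0,1,-1,2,-2,\dots$, the $j$-th frequency has $|m|\ge j/3$ for $j\ge2$. This proves \eqref{eq:nu}, the case $j=1$ following from $p\ge1$.

\medskip\noindent
{\bf Step 2. Splitting the kernel.}

Write $\sum_{\ell\le s}H^{(\ell)}=H_0+H_*$, where $H_0$ carries the eigenvalues greater than $1/n$ and $H_*$ carries the rest. Choose an integer $J$ with $p\ll J\ll n/q^{s-1}$. Sum $\min(\theta,1/n)$ over all eigenvalues $\theta$ of $\Hop_0+\Hop_*$. Use the bound $1/n$ for the constant eigenfunction and for the indices $j\le J$ in Lemma \ref{lem:spectrum}, and the bound $\theta$ for $j>J$. By \eqref{eq:nu}, this gives
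\begin{equation}\label{eq:low}
\frac{\dim V_0}n+\Tr(\Hop_*)\le\frac{1+sJq^{s-1}}n+h(1)\frac{3p}J\to0 .
\end{equation}
Set $H_1=H_*+\sum_{s<\ell\le D}H^{(\ell)}$ and $H_2=\sum_{\ell>D}H^{(\ell)}$. Keep the numbers $\tau_1,\tau_2$ defined in \eqref{eq:tau}.

\medskip\noindent
{\bf Step 3. Checking the conditions of Proposition \ref{prop:general}.}

Condition (a) is part of \eqref{eq:low}. Since $n\Tr(\Hop_*^2)\le\Tr(\Hop_*)$ and $p\le d$, inequality \eqref{eq:HS} gives
\[
n\Tr(\Hop_1^2)\le\Tr(\Hop_*)+O\Big(\frac n{pq^s}\Big)\to0,\qquad
n^2\Tr(\Hop_2^2)=O\Big(\frac{n^2}{pd\,q^{2s}}\Big)\to0 .
\]
For the diagonals, note first that $\E|H_*(\bx,\bx)|=\Tr(\Hop_*)\to0$. Next, let $s<\ell\le D$. By Lemma \ref{lem:diag} below, $\E(H^{(\ell)}(\bx,\bx)-\mu_\ell)^2$ is $O(1/q)$ if $\ell\ge2$, and $O(1/p)$ if $\ell=1$. The latter case occurs only for $s=0$, and then $p\gg n\to\infty$. This proves (b). The same lemma gives
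\[
n\,\E(H_2(\bx,\bx)-\tau_2)^2=O\Big(\frac{nq^2}{pd\,q^{2s+1}}\Big)=o\Big(\frac{q^{1-s}}d\Big)=o(1),
\]
which proves (c). \qed

\subsection{Auxiliary result}

\begin{lemma}\label{lem:diag}
For the kernels of Theorem \ref{thm:pool} and any $I\subseteq[q]$,
\[
\E\Big(\sum_{\ell\in I}\big(H^{(\ell)}(\bx,\bx)-\mu_\ell\big)\Big)^2\le\frac{N\,h(1)}p\max_{\ell\in I}\xi_\ell
\]
with $N=16q^2$. If $I=\{1\}$ or $I=\{2\}$, one may take $N=6q$.
\end{lemma}

\begin{proof}
At $\bx'=\bx$, the terms $k=k'$ in \eqref{eq:degree} add up to $\mu_\ell$. The quantity to be squared is thus
\[
\sum_{k\ne k'}\ \sum_{|S|\in I}W_{kk'}\,\xi_{|S|}\,Y_{(k+S)\triangle(k'+S)}(\bx).
\]
Because $\|\bW\|_F^2\le\nu_1\le1/p$, the squares of these coefficients sum to at most $p^{-1}h(1)\max_{\ell\in I}\xi_\ell$. By Parseval and Cauchy--Schwarz, it suffices to show that a given set $U$ equals $(k+S)\triangle(k'+S)$ for at most $N$ of the triples $(k,k',S)$.

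By Lemma \ref{lem:spectrum}, the sets $T=k+S$ and $T'=k'+S$ differ whenever $k\ne k'$ and $S\neq\emptyset$. For fixed $k\ne k'$, the map $S\mapsto T\triangle T'$ is therefore $\mathbb F_2$-linear with trivial kernel. So $U$ and $(k,k')$ determine $S$. Since $|T|=|T'|$, the set $U$ meets both patch $k$ and patch $k'$. If $U$ occurs at all, it lies in a union of two patches, and at most $4q$ patches meet it. This leaves at most $16q^2$ pairs $(k,k')$.

Now let $I=\{1\}$ or $I=\{2\}$. If $|U|=2|S|$, then $T$ is one half of $U$, for which there are at most $6$ choices. Otherwise $|S|=|U|=2$, and $T,T'$ share one pixel $b$. They then lie on one cycle, with $T=\{b-j,b\}$ and $T'=\{b,b+j\}$ for $j=k'-k$. Thus $2b$ is the sum of the two elements of $U$, modulo the length of the cycle. This leaves at most $2$ choices for $b$ and $4$ for $T$. In either case, given $T$ there are at most $q$ choices for $k$. Then $S$ is determined, and so is $k'$, because $k'+S=T\triangle U$.
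\end{proof}

\end{document}
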